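\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Ep}{\mathbb{E}^{\otimes}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gks}{g_{\mathrm{KS}}}

\title[The LASSO and the Kesten--Stigum length]{The LASSO pulls deep branches
to the Kesten--Stigum length on balanced two-state phylogenies with long branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang, Dinh and Matsen proved that the adaptive LASSO finds the zero-length
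branches of a fixed phylogenetic tree. They left open how fast the number of
leaves $N$ may grow with the sequence length $k$. We exhibit an obstruction that
is created by the penalty itself. Consider the two-state symmetric model on a
nearly clock-like complete binary tree with isolated zero branches, whose mean
branch length $g$ exceeds the Kesten--Stigum length $\gks=(\log 2)/4$. Let the
penalty level $\lambda$ be small, with $\lambda\gg N(\log k)^3/k$. We prove that,
with high probability, every stationary point of the LASSO, or of a fixed number
of its adaptive iterates, gives each sufficiently deep branch a length close to
$\gks$, whatever the true length. For $g>3\gks/2$ we locate, to within a bounded
number of levels, the height at which global minimizers pass from the true
lengths to $\gks$. For $g>2\gks$ it follows that the adaptive LASSO, tuned as in
the fixed-tree theory, needs on these trees the square of the optimal sequence
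length, up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

A branch of length zero changes what a phylogeny says. An internal one turns two
successive splits into a polytomy, and a pendant one makes a sampled sequence the
ancestor of others. Zhang, Dinh and Matsen \cite{ZDM} proposed to find such
branches by adding a weighted $\ell_1$ penalty on the branch lengths to the
negative log-likelihood. For a fixed tree and long sequences, they showed that
the adaptive and multiple-step versions of this estimator return exactly the
right zero set. Their constants depend on the tree, and they asked at what rate
the number of leaves can be allowed to grow.

In a large tree with long branches, the data say little about edges far from the
leaves. Experience with regression suggests that the penalty will win on those
edges and set them to zero, so that the deep part of the tree collapses into a
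polytomy.

In this paper we show that something else happens. We use the two-state symmetric
model on complete binary trees that are nearly clock-like and have isolated zero
branches. The mean branch length $g$ exceeds
\[
\gks=\tfrac14\log 2\approx 0.173,
\]
the Kesten--Stigum threshold for reconstructing ancestral states. The penalty
level $\lambda$ is small, but large compared with $N(\log k)^3/k$. Write
$\kappa=g/\gks-1$. For any fixed number of adaptive steps we prove the following.

\begin{itemize}
\item With high probability, at every stationary point, all edges at least
$C\log(1/\lambda)$ levels above the leaves have estimated length close to $\gks$
(Theorem~\ref{thm:stat}). Long branches are shortened to this value and zero
branches are lengthened to it. The value depends neither on the true tree nor on
the tuning.

\item If $g>3\gks/2$, then with high probability the global minimizers undergo a
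sharp transition at height $(2\kappa)^{-1}\log_2(1/\lambda)$. They are close to
the truth below this height and close to $\gks$ above it, outside a window of
bounded width (Theorem~\ref{thm:global}).

\item If $g>2\gks$ and $\lambda$ is $k^{-1/2}$ times a power of $\log k$, as in
\cite{ZDM}, then the adaptive LASSO with exponent $\gamma\ge1$ recovers the zero
set from about $N^{4\kappa}$ sites and not from fewer, up to logarithmic factors
(Corollary~\ref{cor:rate}). On the same trees, any $k\gg N^{2\kappa}$ suffices
for a moment estimator.
\end{itemize}

Here is the informal reason for the constant. Far from the leaves, the two sides
of an edge are almost independent. A fitted tree nevertheless predicts some
dependence between them and loses likelihood for doing so. Stationarity balances
this loss against the penalty, which forces the predicted dependence to have the
same strength across every deep edge. In the fitted model, information about
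ancestral states therefore neither grows nor decays from one level to the next.
That is the defining property of the Kesten--Stigum threshold.

Three difficulties stand between this picture and a proof. The objective is not
convex. The estimate is far from the true parameter, so we cannot expand around
the truth. Finally, the balance holds only on edges whose fitted length is not at
an end of its allowed range, and we must rule out the other cases.

\section{Mathematical framework}

\subsection{Phylogenetic trees}

For $H\ge2$, take two complete rooted binary trees of height $H$ and join their
roots by a \emph{central edge}. The resulting topology is known to the estimator.
It has edge set $E$ and $N=2^{H+1}$ leaves. The \emph{height} $h(v)$ of a vertex
is the number of edges between $v$ and the leaves below it. The height $h(e)$ of
an edge is that of its lower endpoint. Both endpoints of the central edge count
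as lower endpoints. Branch length vectors range over $\T=[0,g_0]^E$. We write
$\T^\circ$ for the set of $q\in\T$ under which distinct leaves are at positive
distance.

Fix constants $0<a\le g\le g_0$ and $b\ge0$ with $g>\gks$, and put
\[
\kappa=g/\gks-1,\qquad \xi=2e^{-4g}=2^{-\kappa}<1 .
\]

\begin{Assumption}\label{ass}
The true vector $q^*$ belongs to the set $\mathcal Q_H\subset\T$ defined by the
following conditions.
\begin{itemize}
\item[(i)] Every length is zero or at least $a$, and no two zero edges share a
vertex.
\item[(ii)] For every vertex $v$, each path from $v$ to a leaf below it has total
length within $b$ of $g\,h(v)$.
\end{itemize}
\end{Assumption}

The simplest examples have all lengths equal to $g$, except that the central edge
has length $0$ or $g$. When $b\ge g$, zero edges can occur at any height.

\subsection{Phylogenetic likelihood}

Each vertex carries a state $\sigma_v\in\{-1,1\}$, uniformly distributed. The
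state changes across an edge $e$ with probability $(1-\theta_e)/2$, independently
of the other edges, where $\theta_e=e^{-2q_e}$. This is the
Cavender--Farris--Neyman model, with lengths in expected substitutions per site.
Note that $q_e=\gks$ exactly when $2\theta_e^2=1$.

Let $P_q$ be the law of the vector $\psi$ of leaf states. It has full support
when $q\in\T^\circ$. The data are $k\ge3$ independent draws from $P_{q^*}$, and
$\ell_k(q)$ is their log-likelihood. We write $\E$ for expectation under
$P_{q^*}$ and $\Eh$ for the average over the $k$ sites. We put
\[
G_e(q)=\frac1k\,\frac{\partial\ell_k}{\partial q_e}(q).
\]

\subsection{Regularized estimators}

For weights $w_e\in(0,\infty]$, consider on $\T$ the objective
\begin{equation}\label{eq:obj}
-\frac1k\ell_k(q)+\lambda\sum_{e\in E}w_eq_e ,
\end{equation}
where $\infty\cdot0=0$. A point $q$ is \emph{stationary} if the objective is
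finite at $q$ and, for every $e$,
\begin{equation}\label{eq:kkt}
q_e<g_0\ \Rightarrow\ G_e(q)\le\lambda w_e,
\qquad
q_e>0\ \Rightarrow\ G_e(q)\ge\lambda w_e .
\end{equation}
Every local minimizer is stationary.

\begin{Definition}[Multiple-step adaptive LASSO \cite{Zou,BM,ZDM}]
Fix $\gamma>0$. Let $q^{[0]}$ minimize \eqref{eq:obj} with all weights equal to
$1$. For $m\ge1$, let $q^{[m]}$ minimize it with
$w_e=(q_e^{[m-1]})^{-\gamma}$. We call any such sequence an \emph{optimal
sequence}. If each $q^{[m]}$ is only required to be stationary, we call it a
\emph{stationary sequence}.
\end{Definition}

Thus $q^{[0]}$ is the LASSO and $q^{[1]}$ is the adaptive LASSO.

\begin{Definition}
Let $H$ depend on $k$. An estimator $\hat q$ is \emph{uniformly topologically
consistent} if the probability that $\{e:\hat q_e=0\}=\{e:q_e^*=0\}$ tends to $1$
uniformly over $q^*\in\mathcal Q_H$.
\end{Definition}

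\subsection{Related work}

The closest work is \cite{ZDM}. For the present model and a fixed tree, it proves
topological consistency of $q^{[m]}$ for $m\ge1$, for example when $\gamma>1$ and
$\lambda=k^{-1/2}(\log k)^{1/2+s}$ with $s>0$. Our results concern growing trees
and do not conflict with that theorem. Three other lines of work are relevant.

\begin{itemize}
\item The threshold $\gks$ goes back to Kesten and Stigum \cite{KS}. For two
states it is the exact threshold for ancestral reconstruction \cite{BRZ,EKPS}.
Mossel \cite{Mossel} showed that phylogenetic reconstruction requires
polynomially many sites beyond it. Roch and Sly \cite{RS} proved that
unpenalized maximum likelihood with discretized lengths needs logarithmically
many sites below the threshold and at most polynomially many above it. In these
results $\gks$ separates two regimes of the \emph{true} lengths. In ours it is
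also the value that the estimator returns.

\item Clancy, Lyu and Roch \cite{CLR} study unpenalized branch length estimation
when all lengths are small and comparable, and prove strong concavity near the
truth. We use the same description of the score by magnetizations, whose
recursion appears in \cite{BCMR}. We need estimates that hold for all fitted
lengths, however wrong.

\item The LASSO can select the wrong variables in regression \cite{ZY,Zou}.
Ying, Cardoso and Palomar \cite{YCP} found a more drastic failure in
Laplacian-constrained Gaussian models, where a large $\ell_1$ penalty yields the
complete graph. In phylogenetics, Mossel, Roch and Steel \cite{MRS} showed that
ancestral maximum likelihood can shrink positive edges to zero.
\end{itemize}

We know of no earlier result in which a penalized likelihood estimator converges
to a reconstruction threshold.

\section{Theoretical properties of the LASSO on deep trees}

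Throughout, $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $a,b,g,g_0,\gamma$ and the step $m$. In particular they
do not depend on $H$, $k$, $\lambda$ or $q^*$. We write $x\asymp y$ if
$cy\le x\le Cy$. Assumption~\ref{ass} is always in force, and
\[
\delta=\frac{N(\log k)^3}{k}.
\]
The proofs are in the Appendix.

\subsection{Definitions and lemmas}

Let $q\in\T^\circ$. The \emph{message sent} by a vertex $v$ along an incident
edge $e$ is the conditional mean of $\sigma_v$, in the model with lengths $q$,
given the leaves on $v$'s side of $e$. The other endpoint \emph{receives} this
message multiplied by $\theta_e$. Let $Z_e$ be the message sent upward along $e$
and $Z_e'$ the one sent downward. On the central edge both messages are upward
ones, and $Z_e$ denotes the message from the half under discussion.

A leaf sends its own state. If an internal vertex receives $M_1,M_2,M_3$ along
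$e_1,e_2,e_3$, then by Bayes' rule it sends
\[
M_1\oplus M_2=\frac{M_1+M_2}{1+M_1M_2}
\]
along $e_3$. All messages are therefore odd, nondecreasing functions of $\psi$.

\begin{Definition}
A \emph{link} is either $X_e=\theta_eZ_eZ'_e$ for an edge $e$, or the product of
two of the messages received at an internal vertex. We write $Y_v$ for the
product of the messages that $v$ receives from its children.
\end{Definition}

The two factors of a link $Y$ depend on disjoint sets of leaves $I$ and $J$. If
$Z$ is the conditional mean of $\sigma_v$ given $\psi_I$, then
$P_q(\psi_I\mid\sigma_v)=P_q(\psi_I)(1+\sigma_vZ)$. It follows that
\begin{equation}\label{eq:link}
P_q(\psi_I,\psi_J)=P_q(\psi_I)\,P_q(\psi_J)\,(1+Y).
\end{equation}
A star marks a quantity computed with $q=q^*$. Given a link, let $\Ep$ denote
expectation under the product of the true laws of $\psi_I$ and $\psi_J$. For
$\varphi=\varphi(\psi_I,\psi_J)$, equation \eqref{eq:link} gives
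\begin{equation}\label{eq:even}
\E\varphi=\Ep[\varphi\,(1+Y^*)],
\qquad\text{and}\qquad
\E\varphi=\Ep\varphi\ \text{ if $\varphi$ is even in $\psi_I$}.
\end{equation}

We measure fitted messages under the true law. Put $V_e=\E Z_e^2$ and
$V_e'=\E (Z_e')^2$. At an internal vertex put $u_i=\E M_i^2$ and
$V_{ij}=\E(M_i\oplus M_j)^2$. By \eqref{eq:even},
\begin{equation}\label{eq:F}
F_e:=\E X_e^2=\theta_e^2V_eV_e',\qquad F_{e_1}=u_1V_{23}.
\end{equation}
The number $F_e$ is the strength of the dependence that the fitted tree predicts
across $e$.

The first lemma describes the true messages. Its second moment bounds are
essentially those of \cite{EKPS}.

\begin{Lemma}\label{lem:true}
Every link satisfies $|Y^*|\le1-c$. Every edge satisfies
$V_e^*\asymp\xi^{h(e)}$ and $(V_e')^*\le C\xi^{h(e)}$, and hence
$F_e^*\le C\xi^{2h(e)}$.
\end{Lemma}

The next lemma says that second moments of weak messages nearly add, however
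badly the lengths are chosen.

\begin{Lemma}\label{lem:merge}
Let $q\in\T^\circ$. At an internal vertex of height $h$, for any numbering of its
edges,
\begin{gather}
c(u_1+u_2)\le V_{12}\le(1+C\xi^{h/2})(u_1+u_2),\label{eq:m1}\\
V_{12}\ge(1-C\xi^{h/2})(u_1+u_2)-4u_1u_2.\label{eq:m2}
\end{gather}
Moreover, $F_e\ge c^{h(e)+1}$ and $\E X_e^4\le CF_e^2$ for every edge.
\end{Lemma}

For a link $Y$ that depends on $n(Y)$ branch lengths, define
\[
D(Y)=\E(Y-Y^*)^2,\qquad
K(Y)=\Eh\log\frac{1+Y^*}{1+Y},\qquad
\delta_Y=\frac{n(Y)(\log k)^2}{k}.
\]

\begin{Lemma}\label{lem:sample}
Suppose $\delta\le c$. There is an event $\mathcal E$ of probability at least
$1-1/k$ on which every $q\in\T$ with finite log-likelihood lies in $\T^\circ$,
and the following hold for all $q\in\T^\circ$, links $Y$ and edges $e$. Write
$\Delta_e=\sqrt{F_e(\xi^{2h(e)}+\delta)}+\delta$.
\begin{itemize}
\item[(a)] $K(Y)\ge cD(Y)-C\delta_Y$. If $|Y|\le1-c$, then also
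$K(Y)\le C(D(Y)+\delta_Y)$.
\item[(b)] $G_e\ge2F_e-C\Delta_e$.
\item[(c)] If $\theta_e^2\le9/10$, then $G_e\le2F_e+CF_e^2+C\Delta_e$ and
$G_e\le C(F_e+\delta)$.
\item[(d)] If $|X_e|\le1-c$, then
$G_e\le C\sqrt{F_e(D(X_e)+\delta)}+C\delta$.
\end{itemize}
In the conditions $|Y|\le1-c$ and $|X_e|\le 1-c$ any constant is allowed, and $C$
then depends on it.
\end{Lemma}

The last lemma recovers a length from the links next to it. For an internal
vertex $v$, let $Y_v^+=Y_p$ if $v$ has a parent $p$. If $v$ is an endpoint of the
central edge $e$, let $Y_v^+=X_e$. Put
\[
r_v=\xi^{-h(v)}\sqrt{D(Y_v)+D(Y_v^+)},
\]
and put $r_v=0$ at leaves.

\begin{Lemma}\label{lem:ident}
Let $q\in\T^\circ$. For every edge $e=\{v,v'\}$ we have
$|q_e-q_e^*|\le C(r_v+r_{v'})$. If $r_v\le c$, then the message sent upward by
$v$ has second moment at most $C\xi^{h(v)}$.
\end{Lemma}

\subsection{Convergence to the threshold and topological consistency}

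Define
\[
h_\lambda=\frac{\log_2(1/\lambda)}{2\kappa},\qquad
\varepsilon=\lambda^{1/4}+\sqrt{\delta/\lambda},\qquad
\eta(h)=\xi^{h-h_\lambda}+\varepsilon .
\]
The height $h_\lambda$ is chosen so that $\xi^{2h_\lambda}=\lambda$. Our first
theorem does not require the optimization problem to be solved globally.

\begin{Theorem}\label{thm:stat}
Let $g>\gks$, $\gamma>0$ and $m\ge0$. There are $c,C>0$ such that, if
$q^*\in\mathcal Q_H$ and $\varepsilon\le c$, then with probability at least
$1-1/k$ every stationary sequence satisfies
\[
|q_e^{[m]}-\gks|\le C\varepsilon
\qquad\text{for all $e$ with } h(e)\ge C\log(1/\lambda).
\]
\end{Theorem}

For global minimizers we can describe both sides of the transition.

\begin{Theorem}\label{thm:global}
Let $g>3\gks/2$, $\gamma>0$ and $m\ge0$. There are $c,C>0$ such that, if
$q^*\in\mathcal Q_H$ and $\varepsilon\le c$, then with probability at least
$1-1/k$ every optimal sequence has the following properties.
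\begin{itemize}
\item[(i)] If $h(e)\le h_\lambda$, then
$|q_e^{[m]}-q_e^*|\le C\xi^{h_\lambda-h(e)}$.
\item[(ii)] If $h(e)\ge h_\lambda$, then
$|q_e^{[m]}-\gks|\le C(\xi^{h(e)-h_\lambda}+\varepsilon)$.
\item[(iii)] Let $m\ge1$. Suppose that $\gamma>1$, or that $\gamma=1$ and
$H\le h_\lambda-C$. If $h(e)\le h_\lambda-C$, then $q_e^{[m]}=0$ if and only if
$q_e^*=0$.
\end{itemize}
\end{Theorem}

Comparing $H$ with $h_\lambda$ gives the rate at which these trees may grow.

\begin{Corollary}\label{cor:rate}
Let $g>3\gks/2$, $\gamma\ge1$ and $m\ge1$, and let $H$ depend on $k$. Suppose
that $\lambda=\lambda_k\to0$ and $\lambda_k\ge k^{-\alpha}$ for some
$0<\alpha<1-1/(2\kappa)$. Let $q^{[m]}$ come from an optimal sequence.
\begin{itemize}
\item[(i)] If $\lambda_kN^{2\kappa}\to0$, then $q^{[m]}$ is uniformly
topologically consistent.
\item[(ii)] If $\lambda_kN^{2\kappa}\to\infty$, then it is not. If in addition
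$N^{2\kappa}\le k$, the estimated length of the central edge tends to $\gks$ in
probability, uniformly over $q^*\in\mathcal Q_H$.
\end{itemize}
\end{Corollary}

The following benchmark separates the effect of the penalty from lack of
information. It uses standard arguments, namely a two-point bound in the spirit
of \cite{Mossel} and averaging over clades as in \cite{Roch}. We claim no novelty
for it.

\begin{Proposition}\label{prop:bench}
Let $g>3\gks/2$. A uniformly topologically consistent estimator exists if and
only if $N^{2\kappa}/k\to0$.
\end{Proposition}

\begin{Remark}
If $g>2\gks$, the Corollary covers the choice
$\lambda_k=k^{-1/2}(\log k)^{1/2+s}$ of \cite{ZDM}. The boundary is then
$k/(\log k)^{1+2s}\asymp N^{4\kappa}$, against $k\asymp N^{2\kappa}$ in
Proposition~\ref{prop:bench}. Between the two boundaries the data reveal every
zero branch, yet the adaptive LASSO reports a central polytomy as an edge of
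length about $0.173$.
\end{Remark}

\begin{Remark}\label{rem:small}
A weaker penalty raises $h_\lambda$. If $N^{2\kappa+1}(\log k)^3/k\to0$, one can
take $\delta\ll\lambda\ll N^{-2\kappa}$. Theorem~\ref{thm:global}(iii) then gives
uniform topological consistency for $g>3\gks/2$, $\gamma\ge1$ and $m\ge1$.
\end{Remark}

\section{Conclusion}

On the trees studied here, an $\ell_1$ penalty does not collapse poorly supported
deep edges. It gives them the critical length of the substitution model, and a
fixed number of reweighting steps does not undo this. A positive fitted length
deep in such a tree is thus not evidence against a polytomy. The fixed-tree
consistency theorem of \cite{ZDM} extends to growing trees up to the boundary in
Corollary~\ref{cor:rate}, and no further.

Several questions remain. Our proofs use the sign symmetry and monotonicity of
the two-state model, so they do not cover the Jukes--Cantor model. They also do
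not cover unbalanced trees. For $\gks<g\le3\gks/2$ we have convergence to $\gks$
but have not located the transition. Finally, we do not treat penalties of order
$\delta$ or smaller, which might close the gap between Remark~\ref{rem:small} and
Proposition~\ref{prop:bench}.

\section{Appendix}

\subsection{Lemmas}

In this subsection we work on the event $\mathcal E$ and take $\varepsilon$
sufficiently small. We let $q$ be a stationary point of \eqref{eq:obj} for
weights $w_e\ge\min(1,g_0^{-\gamma})$. The weights may depend on the data.

\begin{Lemma}\label{lem:descent}
There are $c_0,c_1>0$ with the following properties.
\begin{itemize}
\item[(a)] If $\theta_e^2>9/10$ and $F_e\le c_0$, then some edge $f$ adjacent to
$e$ has $F_f\le\frac45F_e$.
\item[(b)] Every edge has $F_e\ge c_1\lambda$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Here $o(1)$ refers to the limit $c_0\to0$. Since $F_e\ge c^{h(e)+1}$, the
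edge $e$ is internal and $\xi^{h(e)/2}=o(1)$. Consider an endpoint whose message
along $e$ has the smaller second moment $V=\min(V_e,V_e')$. Number its edges so
that $e_1=e$ and $u_2\ge u_3$. Then $u_1\ge\frac9{10}V$ and $F_e=u_1V$, so
$V=o(1)$.

Put $s=u_2+u_3$. By \eqref{eq:m1} we have $s=o(1)$, and then \eqref{eq:m2} gives
$s\le(1+o(1))V$. Therefore
\begin{align*}
F_{e_3}&\le(1+o(1))\,u_3(u_1+u_2)
\le(1+o(1))\Big(\frac{u_1s}{2}+\frac{s^2}{4}\Big)\\
&\le(1+o(1))\Big(\frac12+\frac5{18}\Big)F_e .
\end{align*}
Since $\frac12+\frac5{18}=\frac79<\frac45$, this proves (a).

(b) Let $e$ minimize $F_e$, and recall that $F_e>0$. By (a), either $F_e>c_0$ or
$\theta_e^2\le9/10$. In the first case we are done. In the second case $q_e>0$,
so \eqref{eq:kkt} and Lemma~\ref{lem:sample}(c) give
$c\lambda\le G_e\le C(F_e+\delta)$. The claim follows because
$\delta\le\varepsilon^2\lambda$.
\end{proof}

The next lemma contains the main argument.

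\begin{Lemma}\label{lem:deep}
Let $h_2\ge h_\lambda$ be an integer and let $\bar w>0$ be a constant. Suppose
that $|w_e-\bar w|\le C\eta(h(e))$ whenever $h(e)\ge h_2$. Let $A\ge2$ be such
that $V_e\le A\sqrt\lambda$ for every edge of height $h_2-1$. Then there is $C'$,
independent of $A$ and $h_2$, such that every edge with $h(e)\ge h_2+C'\log A$
satisfies
\[
|q_e-\gks|\le C'\eta(h(e)),\qquad \max(V_e,V_e')\le C'\sqrt\lambda .
\]
\end{Lemma}

\begin{proof}
Raising $h_2$ by a constant multiplies $A$ by a constant, by \eqref{eq:m1}. We
may therefore assume that $\bar\eta=\eta(h_2)$ is as small as we wish. Call $e$
\emph{deep} if $h(e)\ge h_2$. Write $\eta_e=\eta(h(e))$ and
$\mu=\lambda\bar w/2$. For a deep edge,
\[
\xi^{2h(e)}+\delta\le\lambda\eta_e^2,\qquad
\xi^{h(e)/2}\le\lambda^{1/4}\le\eta_e .
\]
Hence \eqref{eq:kkt} and Lemma~\ref{lem:sample}(b,c) give a constant $C_1$ such
that, for deep edges,
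\begin{align}
q_e<g_0\ &\Rightarrow\ F_e\le(1+C_1\eta_e)\mu,\label{eq:up}\\
\theta_e^2\le9/10\ &\Rightarrow\ F_e\ge(1-C_1\eta_e)\mu.\label{eq:low}
\end{align}
We first show that both conclusions hold without their hypotheses once $h(e)$ is
large enough.

\medskip\noindent\emph{Step 1: the lower bound.}
Suppose that $e$ is deep and $F_e<(1-C_1\eta_e)\mu$. By \eqref{eq:low} and
Lemma~\ref{lem:descent}(a), an adjacent edge $f$ has
$F_f\le\frac45F_e<(1-C_1\bar\eta)\mu$. We can repeat this as long as the current
edge is deep. By Lemma~\ref{lem:descent}(b) the number of repetitions is bounded.
Each one changes the height by at most one, so $h(e)\le h_2+C$.

\medskip\noindent\emph{Step 2: the upper bound.}
Suppose that $e$ is deep and $F_e>(1+C_1\eta_e)\mu$. By \eqref{eq:up} we have
$q_e=g_0\ge g$, so $\theta_e^2\le\xi/2$. Let $v$ be an endpoint whose message
along $e$ has the larger second moment $V=\max(V_e,V_e')$. Number the edges at
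$v$ so that $e_1=e$ and $u_2\ge u_3$. Put $\rho=(1+\xi)/2<1$. For small
$\bar\eta$, \eqref{eq:m1} gives
\begin{equation}\label{eq:ascent}
V\le2(1+C\bar\eta)u_2\le\frac{2\rho}{\xi}\,u_2,
\qquad u_1\le\frac{\xi}{2}V\le\rho u_2 .
\end{equation}

We claim that $F_{e_2}>(1+C_1\bar\eta)\mu$. If
$\min(u_1,u_3)\ge\lambda^{1/4}$, then $F_{e_2}=u_2V_{13}\ge c\sqrt\lambda$, which
is enough. Otherwise \eqref{eq:m2} gives
\[
F_{e_2}\ge(1-C\bar\eta)\,u_2(u_1+u_3)
=(1-C\bar\eta)\big[u_1(u_2+u_3)+u_3(u_2-u_1)\big].
\]
The first term in brackets is at least
$(1-C\bar\eta)F_e\ge(1-C\bar\eta)\mu$. By \eqref{eq:ascent}, the second is at
least a constant multiple of $u_3(u_1+u_2)$, hence of $F_{e_3}$. By
Lemma~\ref{lem:descent}(b) it is therefore at least $c\mu$. This proves the claim
when $\bar\eta$ is small.

Suppose now that $e_2$ is deep. Then $q_{e_2}=g_0$ by \eqref{eq:up}. So the
message sent along $e_2$ by its other endpoint $v'$ has second moment
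\[
u_2/\theta_{e_2}^2\ge2u_2/\xi\ge V/\rho .
\]
The message sent along $e_2$ by $v$ has second moment
$V_{13}\le2(1+C\bar\eta)u_2<2u_2/\xi$, which is smaller. We can thus repeat the
argument with $(e_2,v')$ in place of $(e,v)$, and $V$ has grown by a factor of at
least $1/\rho$.

This walk never backtracks, so it must reach an edge that is not deep. The first
such edge has height $h_2-1$, and the message received along it is an upward one.
By \eqref{eq:ascent}, the last value of $V$ is at most $3A\sqrt\lambda$. The first
value is at least $\sqrt{F_e}\ge\sqrt\mu$, by \eqref{eq:F}. In between, $V$ has
grown at least $h(e)-h_2$ times. Hence $h(e)\le h_2+C\log A$.

\medskip\noindent\emph{Step 3: the value of $q_e$.}
Let $h(e)\ge h_2+C'\log A$ with $C'$ large, and consider either endpoint of $e$.
By Steps 1 and 2, its three edges satisfy $F_{e_i}=(1+O(\eta_e))\mu$. Order them
so that $u_1\ge u_2\ge u_3$. By \eqref{eq:m1},
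$u_2^2\le u_1(u_2+u_3)\le C\lambda$. So in each pair of received messages, one
has second moment at most $C\sqrt\lambda$. Now \eqref{eq:m1} and \eqref{eq:m2}
yield
\[
u_i(u_j+u_l)=(1+O(\eta_e))\mu\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
\]
Adding two of these equations and subtracting the third gives
$u_iu_j=(1+O(\eta_e))\mu/2$ for each pair. Hence
$u_i=(1+O(\eta_e))\sqrt{\mu/2}$ for each $i$.

This holds at both endpoints of $e$. So $V_e$ and $V_e'$ both equal
$(1+O(\eta_e))\sqrt{2\mu}$, and
\[
e^{-4q_e}=\theta_e^2=\frac{F_e}{V_eV_e'}=\frac12\,(1+O(\eta_e)).\qedhere
\]
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We work on $\mathcal E$ and use induction on $m$. For $m=0$, the hypothesis on
the weights in Lemma~\ref{lem:deep} holds with $\bar w=1$ and
$h_2=\lceil h_\lambda\rceil$. For $m\ge1$, the conclusion at step $m-1$ shows
that it holds with $\bar w=\gks^{-\gamma}$ and some $h_2=O(\log(1/\lambda))$.
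Messages are bounded by $1$, so we may take $A=\lambda^{-1/2}$. It remains to
note that $\eta(h)\le2\varepsilon$ for $h\ge3h_\lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We work on $\mathcal E$ and prove (i) and (ii) by induction on $m$. There are
constants $L\ge1$ and $\bar w>0$ such that the weights at step $m$ satisfy
\begin{align*}
w_e&\le C&&\text{if }q_e^*>0\text{ and }h(e)\le h_\lambda-L,\\
|w_e-\bar w|&\le C\eta(h(e))&&\text{if }h(e)\ge h_\lambda+L .
\end{align*}
This is trivial for $m=0$, and otherwise follows from (i) and (ii) at step $m-1$.
Write $q=q^{[m]}$ and $h_1=\min(H,\lfloor h_\lambda-L\rfloor)$.

\medskip\noindent\emph{Step 1: comparison on a clade.}
Let $e$ have height $h_1$. Let $\mathcal C_e$ consist of $e$ and the edges below
it. Let $\mathcal L_e$ consist of $X_e$ and the links $Y_v$ of the internal
vertices below $e$, including its lower endpoint. If $e$ is central, this means
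all edges and all internal vertices. Put
\[
T_e(q)=\sum_{Y\in\mathcal L_e}K(Y),\qquad S_e=\sum_{Y\in\mathcal L_e}D(Y).
\]
The numbers $n(Y_v)$ add up to at most $2N$ on each level, and $H\le C\log k$. So
$\sum_{Y\in\mathcal L_e}\delta_Y\le C\delta$.

Repeated use of \eqref{eq:link} shows that $-\ell_k(q)/k$ equals $T_e(q)$ plus a
term that does not involve the lengths in $\mathcal C_e$. Let $\tilde q$ equal
$q^*$ on $\mathcal C_e$ and $q$ elsewhere. Since $h_1\ge2$,
Assumption~\ref{ass}(i) gives $\tilde q\in\T^\circ$. Optimality of $q$ and
Lemma~\ref{lem:sample}(a) imply
\begin{equation}\label{eq:basic}
cS_e-C\delta\le T_e(q)\le T_e(\tilde q)
+C\lambda\sum_{f\in\mathcal C_e}|q_f-q_f^*| .
\end{equation}
The weights of edges with $q_f^*=0$ do not appear, because replacing $q_f$ by $0$
cannot increase the penalty.

The condition $g>3\gks/2$ says that $2\xi^2<1$. Hence
\begin{equation}\label{eq:geom}
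\sum_{v\text{ below }e}\xi^{-2h(v)}
\le2\sum_{j=0}^{h_1}2^{h_1-j}\xi^{-2j}\le C\xi^{-2h_1}.
\end{equation}

\medskip\noindent\emph{Step 2: the case $h_1=H$.}
Here $\tilde q=q^*$ and $T_e(\tilde q)=0$. By Lemma~\ref{lem:ident},
\eqref{eq:geom} and the Cauchy--Schwarz inequality, the sum in \eqref{eq:basic}
is at most $C\xi^{-H}\sqrt{S_e}$. Therefore
\begin{equation}\label{eq:B0}
S_e,\ T_e(q)\le CB_0,\qquad
B_0:=\lambda^2\xi^{-2H}+\delta\le2\lambda .
\end{equation}
Lemma~\ref{lem:ident} now gives (i), and (ii) is vacuous.

\medskip\noindent\emph{Step 3: the case $h_1<H$.}
Now $\xi^{h_1}\asymp\sqrt\lambda$. Among the links of $\mathcal L_e$ computed at
$\tilde q$, only $\tilde X_e=\theta_e^*Z_e^*Z_e'$ differs from its true value. We
have $|\tilde X_e|\le1-c$, because either $e$ or both of its child edges have
true length at least $a$. By \eqref{eq:even} and Lemma~\ref{lem:true},
\[
D(\tilde X_e)\le C\sqrt\lambda\,(V_e'+\sqrt\lambda).
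\]
Lemma~\ref{lem:sample}(a) gives the same bound for $T_e(\tilde q)$.

In the sum in \eqref{eq:basic}, bound the terms of $e$ and its two child edges by
$g_0$. For the remaining edges, Lemma~\ref{lem:ident} involves only links in
$\mathcal L_e$. By \eqref{eq:geom} the sum is at most $C+C\sqrt{S_e/\lambda}$.
We conclude that
\begin{equation}\label{eq:clade}
S_e,\ T_e(q)\le C(\lambda+\sqrt\lambda\,V_e').
\end{equation}

We next show that $V_e\le C\sqrt\lambda$. Suppose first that
$V_e'\ge\sqrt\lambda$. Then
\[
e^{-4g_0}V_eV_e'\le F_e\le2D(X_e)+2F_e^*\le C\sqrt\lambda\,V_e',
\]
and we divide by $V_e'$. Suppose instead that $V_e'<\sqrt\lambda$. Then
$S_e\le C\lambda$. For a large enough constant $j$, every vertex below $e$ of
height $h_1-j$ then has $r_v\le c$. By Lemma~\ref{lem:ident}, its upward message
has second moment at most $C\sqrt\lambda$. Applying \eqref{eq:m1} on $j$
successive levels gives $V_e\le C\sqrt\lambda$ again.

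This holds for every edge of height $h_1$. By \eqref{eq:m1}, an upward message at
height $h\ge h_1$ thus has second moment at most $C^{h-h_1+1}\sqrt\lambda$. So
Lemma~\ref{lem:deep} applies with $h_2=\lceil h_\lambda+L\rceil$ and a constant
$A$. It proves (ii) from some integer height $h_3\le h_\lambda+C$ upward. Between
$h_\lambda$ and $h_3$, (ii) is trivial because lengths are bounded.

Consider the edge $f$ above $e$ of height $\min(H,h_3)$. It has
$V_f'\le C\sqrt\lambda$. If $h_3\le H$, this is part of Lemma~\ref{lem:deep}.
Otherwise $f$ is central, and $Z_f'$ is an upward message of the other half.
Descending from $f$ to $e$ takes a bounded number of applications of
\eqref{eq:m1}, so $V_e'\le C\sqrt\lambda$. Now \eqref{eq:clade} becomes
\begin{equation}\label{eq:B1}
S_e,\ T_e(q)\le C\lambda .
\end{equation}
Lemma~\ref{lem:ident} gives (i) at heights up to $h_1-2$. At the remaining
heights (i) is trivial. This completes the induction.

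\medskip\noindent\emph{Step 4: exact zeros.}
If $\gamma>1$, put $B=\lambda$. If $\gamma=1$ and $H\le h_\lambda-C$ with $C$
large, then Step 2 applies at steps $m-1$ and $m$, and we put $B=B_0$. In both
cases $\delta\le B\le2\lambda$. By \eqref{eq:B0} and \eqref{eq:B1}, we have
$S_e,T_e\le CB$ at both steps.

We first bound $D(X_f)$ for $f\in\mathcal C_e$. Let $f\ne e$ have upper endpoint
$v$, and let $p$ be the edge above $v$. Let $Y'$ be the product of the messages
that $v$ receives along the two edges other than $f$. Then
\[
(1+X_f)(1+Y')=(1+X_p)(1+Y_v),
\]
since both sides equal $1+M_1M_2+M_1M_3+M_2M_3$. Hence
\[
K(X_f)=K(X_p)+K(Y_v)-K(Y')\le K(X_p)+K(Y_v)+C\delta_{Y'} .
\]
Iterate this up to $e$, which takes at most $H$ steps. Then use
$K(Y)\ge-C\delta_Y$ for the links of $\mathcal L_e$ that have not appeared. We
obtain $K(X_f)\le T_e(q)+C\delta$, and so $D(X_f)\le CB$. For $f=e$ this follows
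directly from the bound on $S_e$.

Let $h(f)\le h_\lambda-C$ with $C$ large. If $q_f^*>0$, then $q_f\ge a/2$ by (i).
Suppose that $q_f^*=0$, and put $t=\xi^{h(f)}/\sqrt B$, which is large. The edges
adjacent to $f$ have true length at least $a$, hence fitted length at least
$a/2$. An internal endpoint of $f$ therefore sends along $f$ a message bounded by
$e^{-a}\oplus e^{-a}<1$, and $|X_f|\le1-c$. Also
$F_f\le2D(X_f)+2F_f^*\le C\xi^{2h(f)}$. Lemma~\ref{lem:sample}(d) gives
\[
G_f\le CBt .
\]
On the other hand, Lemma~\ref{lem:ident} at step $m-1$ gives
$q_f^{[m-1]}\le C/t$, so
\[
\lambda w_f\ge c\lambda t^\gamma .
\]
If $\gamma>1$, then $G_f<\lambda w_f$ because $t$ is large. If $\gamma=1$, the
same holds because $B/\lambda=\xi^{2(h_\lambda-H)}+\delta/\lambda$ is small. By
\eqref{eq:kkt}, $q_f=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Take the two vectors whose central edge has length $0$ or $g$, all other lengths
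being $g$. By \eqref{eq:link} and Lemma~\ref{lem:true}, the $\chi^2$-divergence
between their single-site laws is at most $C\xi^{2H}\le CN^{-2\kappa}$. Suppose
that $kN^{-2\kappa}$ is bounded along a subsequence. Then so is the
Kullback--Leibler divergence between the laws of the data. Their total variation
distance stays away from $1$, and no estimator is consistent for both vectors.

For the converse, let $s_v$ be the sum of the leaf states below $v$, with
$s_v=\sigma_v$ at a leaf. Let $\Gamma_{xy}=\E s_xs_y$. If $x$ and $y$ have
disjoint clades and true distance $d(x,y)$, then
\[
\Gamma_{xy}=\E[s_x\sigma_x]\,\E[s_y\sigma_y]\,e^{-2d(x,y)}.
\]
For a non-central edge $e$, let $x,y$ be the children of its lower endpoint, or
let $x=y$ be that endpoint if it is a leaf. Let $z,z'$ be the siblings of its
lower and upper endpoints, where the two roots count as siblings. For the central
edge, let $x,y$ and $z,z'$ be the two pairs of children. In every case
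\[
\theta_e^{*2}=\frac{\Gamma_{xz}\Gamma_{yz'}}{\Gamma_{xy}\Gamma_{zz'}} .
\]
Replace each $\Gamma$ by its empirical average. By \eqref{eq:even} and by
\eqref{eq:sums} below, each average has variance at most $C4^{h(e)}/k$ and mean
at least $c(2\xi)^{h(e)}$. By Chebyshev's inequality, the resulting length is
within $a/3$ of $q_e^*$ except with probability $C\xi^{-2h(e)}/k$. Since
$2\xi^2<1$, these probabilities add up to at most $CN^{2\kappa}/k$. Now set to
zero every estimate below $a/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\xi^{2(h_\lambda-H)}=\lambda_k(N/2)^{2\kappa}$. So $h_\lambda-H$ tends
to $+\infty$ in case (i) and to $-\infty$ in case (ii). When $N^{2\kappa}\le k$,
\[
\delta/\lambda_k\le k^{1/(2\kappa)-1+\alpha}(\log k)^3\to0,
\]
so $\varepsilon\to0$. In case (i) we have $N^{2\kappa}\le k$ for large $k$, and
Theorem~\ref{thm:global}(iii) applies to every edge. In case (ii), along a
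subsequence with $N^{2\kappa}\le k$, Theorem~\ref{thm:global}(ii) shows that the
estimate of the central edge tends to $\gks$. This includes the trees in which
that edge has length zero. Along a subsequence with $N^{2\kappa}>k$, every
estimator fails by Proposition~\ref{prop:bench}.
\end{proof}

\subsection{Technical proofs}

In the next two proofs, put $s=M_1^2+M_2^2$ and $t=M_1M_2$. Then
\[
(M_1\oplus M_2)^2=\frac{s+2t}{(1+t)^2},\qquad |t|<1,\qquad 2|t|\le s\le1+t^2 .
\]
Under $\Ep$ the two messages are independent and symmetric. We may therefore
average any function of $(s,t)$ over $t\mapsto-t$.

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Of any two adjacent edges, one has $\theta^*\le e^{-2a}$. This bounds the links
at vertices. The link $X_e^*$ is bounded by $e^{-2a}$ if $q_e^*>0$. If
$q_e^*=0$, an internal endpoint of $e$ sends a message bounded by
$e^{-2a}\oplus e^{-2a}<1$.

Take $q=q^*$. By \eqref{eq:even},
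\[
V_{12}=\Ep\frac{s+2t}{1+t}=\Ep\frac{s-2t^2}{1-t^2}\le\Ep s=u_1+u_2 .
\]
Let $v$ be the lower endpoint of $e$ and let $h=h(v)$. By induction,
$V_e^*\le\sum_xe^{-4d(v,x)}\le C\xi^h$, where $x$ runs over the leaves below $v$
and $d$ is the true distance. Likewise, for non-central $e$ we have
$(V_e')^*\le V_f^*+(V_p')^*$, where $f$ is the sibling edge and $p$ is the edge
above. Summing a geometric series gives $(V_e')^*\le C\xi^h$.

Let $s_v$ be the sum of the leaf states below $v$. Assumption~\ref{ass}(ii) gives
\begin{equation}\label{eq:sums}
\E[s_v\sigma_v]\ge c(2e^{-2g})^h=c(2\xi)^{h/2},
\qquad
\E s_v^2\le C2^h\sum_{j\ge0}\xi^j\le C2^h .
\end{equation}
Since $\E[s_vZ_e^*]=\E[s_v\sigma_v]$, the Cauchy--Schwarz inequality gives
$V_e^*\ge c\xi^h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $Z=M_1\oplus M_2$, so that $|Z|\le|M_1|+|M_2|$. By Lemma~\ref{lem:true},
$\E|M_i^*|\le C\xi^{h/2}$, and also $|M_i^*|\le1$. For $j\in\{2,4\}$,
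\eqref{eq:even} therefore gives
\begin{equation}\label{eq:decouple}
|\E Z^j-\Ep Z^j|\le C\,\Ep\big[(M_1^j+M_2^j)|M_1^*M_2^*|\big]
\le C\xi^{h/2}(\E M_1^j+\E M_2^j).
\end{equation}
The average of $Z^2$ over $t\mapsto-t$ is
\[
\frac{s(1+t^2)-4t^2}{(1-t^2)^2}.
\]
Its numerator is nonnegative, so it is at least $s-4t^2$. It is at most $s$,
because $s(3-t^2)\le(1+t^2)(3-t^2)\le4$. With \eqref{eq:decouple}, this proves
\eqref{eq:m2} and the upper bound in \eqref{eq:m1}. For the lower bound, note
that $Z^2\ge s/2$ when $t\ge0$, and that $\E Z^2\ge c\,\Ep Z^2$ by
Lemma~\ref{lem:true}.

Since $\theta_e\ge e^{-2g_0}$, induction and \eqref{eq:m1} give
$V_e\ge c^{h(e)}$. Every message sent by an internal vertex is formed from at
least one upward message of a child. So every message sent by a vertex of height
$h$ has second moment at least $c^h$, and $F_e\ge c^{h(e)+1}$.

For the fourth moment, write $\chi(Z)=\E Z^4/(\E Z^2)^2$. We claim that
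\begin{equation}\label{eq:kurt}
\chi(Z)\le(1+C\xi^{h/2})\max\{\chi(M_1),\chi(M_2),C\}.
\end{equation}
If $h$ is bounded or $u_1+u_2\ge1/8$, then $\chi(Z)\le1/\E Z^2\le C$. Otherwise
\eqref{eq:m2} gives
\[
(\E Z^2)^2\ge(1-C\xi^{h/2})(u_1+u_2-4u_1u_2)^2
\ge(1-C\xi^{h/2})(u_1^2+u_2^2+u_1u_2).
\]
The average of $Z^4=(s+2t)^2/(1+t)^4$ over $t\mapsto-t$ is at most $s^2+Ct^2$.
For $|t|\le1/2$ this is Taylor's theorem, and for $|t|>1/2$ it follows from
$|Z|\le1$. Since $s^2=M_1^4+M_2^4+2t^2$, \eqref{eq:decouple} gives
\[
\E Z^4\le(1+C\xi^{h/2})\big(\chi(M_1)u_1^2+\chi(M_2)u_2^2+Cu_1u_2\big).
\]
This proves \eqref{eq:kurt}.

The ratio $\chi$ is unchanged by scaling and equals $1$ at leaves. A path visits
each height at most twice, and $\prod_h(1+C\xi^{h/2})<\infty$. So $\chi\le C$ for
every message. Finally, \eqref{eq:even} gives
$\E X_e^4=\chi(Z_e)\chi(Z_e')F_e^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
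We use two published results.
\begin{itemize}
\item A list of $l$ real polynomials of degree at most $d$ in $n\le l$ variables
has at most $(Cdl/n)^n$ sign patterns \cite{Warren,GJ}.
\item Suppose that a class of sets has at most $S$ traces on any $2k$ points.
Then, with probability at least $1-2p$, every set $U$ in the class satisfies
\[
|P(U)-\hat P(U)|^2\le4\max\{P(U),\hat P(U)\}\,\frac{\log S+\log(4/p)}{k},
\]
where $\hat P$ is the empirical measure of $k$ independent draws from $P$
\cite[Theorem 5.1]{BBL}.
\end{itemize}

For a link $Y$ put $R=(Y-Y^*)/(1+Y^*)$. Let $\varphi$ be one of the seven
functions
\[
Y,\quad Y^2,\quad Y^3,\quad Y^4,\quad Y/(1+Y),\quad R,\quad R^2 .
\]
For fixed $\psi$, it is a ratio of polynomials of degree $O(n(Y))$ in $n(Y)$ of
the variables $\theta_e$. The denominator is positive on $\T^\circ$. Since
$\delta\le c$, we have $N\le k$. By the first result, the sets
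$\{\pm\varphi>y\}$ with $q\in\T^\circ$ and $y\ge0$ have $\log S\le Cn(Y)\log k$.
Apply the second result with $p=k^{-3}$. Writing $\beta=n(Y)(\log k)/k$, we get
for all these sets
\[
|P(U)-\hat P(U)|\le C\big(\sqrt{\beta P(U)}+\beta\big).
\]
We integrate this over $y$. If $\|\varphi\|_\infty=1$, then
\begin{align*}
\int_0^1\sqrt{P(|\varphi|>y)}\,dy
&\le k^{-1/2}+\Big(\int_{k^{-1/2}}^1\frac{dy}{y}
\int_0^1y\,P(|\varphi|>y)\,dy\Big)^{1/2}\\
&\le k^{-1/2}+\sqrt{\E\varphi^2\,\log k}.
\end{align*}
After rescaling, we obtain in general
\begin{equation}\label{eq:dev}
|\Eh\varphi-\E\varphi|
\le C\big(\sqrt{\delta_Y\,\E\varphi^2}+\delta_Y\|\varphi\|_\infty\big).
\end{equation}

Let $\mathcal E$ be the event that \eqref{eq:dev} holds for all links, all seven
functions and all $q\in\T^\circ$, and that no two leaves have identical
sequences. There are at most $5N$ links, and true distances between leaves are at
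least $a$. So $\mathcal E$ fails with probability at most
$70Nk^{-3}+N^2e^{-ck}$, which is at most $1/k$ when $\delta$ is small. On
$\mathcal E$, any $q\notin\T^\circ$ has likelihood zero.

(a) We have $K(Y)=-\Eh\log(1+R)$ and $-1<R\le C$. By \eqref{eq:even},
$\E R=\Ep(Y-Y^*)=0$ and $\E R^2\asymp D(Y)$. On the range of $R$ we have
$-\log(1+R)\ge-R+cR^2$. If $|Y|\le1-c$, then $1+R$ is bounded below, and also
$-\log(1+R)\le-R+CR^2$. Apply \eqref{eq:dev} to $R$ and $R^2$. The error term
$C\sqrt{\delta_YD(Y)}$ is absorbed by a small multiple of $D(Y)$ and a large
multiple of $\delta_Y$.

(b) Write $X=X_e$. In \eqref{eq:link} for this link, only the factor $1+X$
depends on $q_e$. Hence
\begin{equation}\label{eq:score}
G_e=-2\,\Eh\frac{X}{1+X}=2\,\Eh\Big[-X+X^2-X^3+\frac{X^4}{1+X}\Big].
\end{equation}
For $j\in\{1,3\}$ we have $|\E X^j|=|\Ep X^jX^*|\le\sqrt{F_eF_e^*}$. The last
term in \eqref{eq:score} is nonnegative. Now use \eqref{eq:dev} and
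Lemma~\ref{lem:true}.

(c) Here $1+X\ge c$, so the last term in \eqref{eq:score} is at most $CX^4$. The
first bound follows as in (b), using $\E X^4\le CF_e^2$.

For the second bound, we have $G_e\le-2\Eh X+C\Eh X^2$. By \eqref{eq:dev} it
suffices to show that $\E X\ge0$. By \eqref{eq:even},
\[
\E X=\theta_e\theta_e^*\,\E[Z_eZ_e^*]\,\E[Z_e'(Z_e')^*].
\]
If $v$ sends $Z_e$, then $\E[Z_eZ_e^*]=\E[Z_e\sigma_v]$. This is nonnegative,
because $Z_e$ is nondecreasing and the law of the leaves given $\sigma_v=1$
stochastically dominates their law given $\sigma_v=-1$. The same applies to
$Z_e'$.

(d) Since $\Ep X=0$,
\[
\E\frac{X}{1+X}=\Ep\frac{X(1+X^*)}{1+X}=\Ep\frac{X(X^*-X)}{1+X}.
\]
This is at most $C\sqrt{F_eD(X)}$ in absolute value. Apply \eqref{eq:dev} to
$X/(1+X)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Let $v$ be internal of height $h$, with $r=r_v\le c$. Let $M_1,M_2$ be the
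messages received from its children, and let $Z=M_1\oplus M_2$. Norms are taken
in $L^2(P_{q^*})$. We show that
\begin{equation}\label{eq:norms}
\|Z\|=(1+O(r))\|Z^*\|,\qquad \|M_i\|=(1+O(r))\|M_i^*\| .
\end{equation}

Write $Y_v^+=ZU$, where $U$ depends only on leaves that are not below $v$. By
Lemma~\ref{lem:true}, the norms of $Z^*$, $U^*$, $M_1^*$ and $M_2^*$ are all of
order $\xi^{h/2}$. Let $\zeta Z$, with $\zeta\in\mathbb R$, be the orthogonal
projection of $Z^*$ onto the span of $Z$. By \eqref{eq:even} we may compute
$D(Y_v^+)$ under the product measure. Projecting in the first factor onto the
orthogonal complement of $Z$ gives
\[
D(Y_v^+)\ge\|Z^*-\zeta Z\|^2\,\|U^*\|^2 .
\]
Thus $\|Z^*-\zeta Z\|\le Cr\xi^{h/2}$.

Since $M_1+M_2=Z(1+Y_v)$, we have the identity
\[
(M_1^*-\zeta M_1)+(M_2^*-\zeta M_2)
=(Z^*-\zeta Z)(1+Y_v)+Z^*(Y_v^*-Y_v).
\]
The right side has norm at most $Cr\xi^{h/2}$. The same bound holds under the
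product measure of the two child clades, because $1+Y_v^*\ge c$. Under that
measure the two terms on the left are orthogonal. Hence
$\|M_i^*-\zeta M_i\|\le Cr\xi^{h/2}$, and
$|\zeta|\,\|M_i\|=(1+O(r))\|M_i^*\|$. On the other hand,
\[
\|M_1\|\,\|M_2\|=\|Y_v\|=(1+O(r))\|Y_v^*\|=(1+O(r))\|M_1^*\|\,\|M_2^*\| .
\]
So $|\zeta|=1+O(r)$. This proves \eqref{eq:norms}, and with it the second
assertion of the lemma.

For the first assertion we may assume that $r_v$ and $r_{v'}$ are small, since
lengths are bounded. If $e$ is not central, then $\theta_e$ is the norm of the
message received at its upper endpoint divided by the norm of the message sent
from its lower endpoint. The latter norm is $1$ at a leaf. If $e$ is central,
then $\theta_e=\|X_e\|/(\|Z_e\|\,\|Z_e'\|)$, and
$\|X_e\|=(1+O(r_v))\|X_e^*\|$. In both cases \eqref{eq:norms} gives
$\theta_e/\theta_e^*=1+O(r_v+r_{v'})$. Taking logarithms completes the proof.
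\end{proof}

\end{document}
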